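\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assum}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^{d}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Law}{\mathcal{L}}

\begin{document}

\title{A Short Proof of the Bernstein--von Mises Theorem for the Support Function of an Identified Set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Liao and Simoni's Bernstein--von Mises theorem for the support function in convex moment inequality models, in the total variation distance. The Lagrange multiplier inequality shows that the support function is affine in the identified parameter up to a remainder with a small Lipschitz constant. One Gaussian integration by parts shows that such a remainder is negligible in total variation. The proof needs no envelope theorem, measurable selection or posterior contraction rate, and it drops the four extra regularity conditions imposed for the original theorem. It also gives the Gaussian approximation of the whole support process and the frequentist coverage of two-sided credible sets. We correct the sign of the original centering, and determine exactly when the conclusion holds in a direction of zero asymptotic variance.
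\end{abstract}

\section{Introduction}

In a partially identified model the data locate a structural parameter $\theta$ only within an \textit{identified set} $\Theta(\phi)$, indexed by a point identified parameter $\phi$. A posterior for $\phi$ induces a posterior for this set. When the set is closed and convex, the latter can be studied through the \textit{support function} $S_\phi$.

Liao and Simoni (2013, Theorem 5.3; LS hereafter) state that asymptotic normality of the posterior of $\phi$, in total variation, is inherited by $S_\phi(\nu)$ in each direction $\nu$. This Bernstein--von Mises (BvM) theorem is the basis of their frequentist justification of credible sets for $\Theta(\phi)$. Our aim is to prove it simply.

There are two difficulties. First, $S_\phi(\nu)$ is the value of a constrained program, whose solutions need not be unique and whose binding constraints change with $\phi$. Second, the usual delta method gives only weak convergence. A remainder can be uniformly tiny and still matter in total variation: rounding a normal variable to a fine grid makes its law singular. We handle both by comparing the programs at \textit{two arbitrary} parameter values near the truth. This is as easy as comparing one value with the truth, and it bounds the slope of the remainder, which is what total variation requires.

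Both devices come from earlier work. Evaluating one program's Lagrangian at another's solution is the classical idea behind saddle-point envelope theorems; see Gol'shtein (1972), Bonnans and Shapiro (2000) and Milgrom and Segal (2002). Multiplier formulas for derivatives of support functions appear in LS and in Kaido and Santos (2014). Convergence in variation of image measures was studied by Davydov (1995) and Aleksandrova, Bogachev and Pilipenko (1999). We borrow the integration by parts against a primitive of the test function from work on polynomials in Gaussian and log-concave vectors; see Nourdin and Poly (2013), Bogachev, Kosov and Zelenov (2018) and Kosov (2018). Our contribution is to fit these devices together so that neither general theory is needed.

Related work on Bayesian partial identification includes Moon and Schorfheide (2012), Kline and Tamer (2016), Giacomini and Kitagawa (2021) and Tamer and Walker (2026). Liao and Simoni (2019), the published successor of LS, treats sets with a smooth boundary, again through a local linear expansion. Rosa (2026) uses integration by parts and Stein's method to prove semi-parametric BvM theorems in the bounded Lipschitz metric.

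Section 2 compares our argument with that of LS. Section 3 lists the assumptions. Sections 4 and 5 state the results for the support function and for credible sets. Section 6 shows why the original statements need amending, and Section 7 concludes. The appendix contains the proofs.

\section{Highlights of the Contributions}

\subsubsection*{A shorter route}

LS take directional derivatives from an envelope theorem, obtain differentiability on a ball around the true value, and expand $S_\phi$ using a measurable selection of support points. For the BvM theorem they then strengthen the expansion by means of four conditions on the multipliers, the derivatives and the support sets (their Assumption 5.6), together with a contraction rate (their Assumption 5.7).\footnote{This describes the route laid out in Section 5 of LS. We did not have access to the supplementary proofs of LS or of Liao and Simoni (2019).}

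None of these steps occurs here. Beyond calculus and basic measure theory, our proof quotes only the existence of Lagrange multipliers under Slater's condition. The whole proof is Appendix A. It gives an explicit error bound, which is uniform over directions whose variance is bounded away from zero.

\subsubsection*{The precise statement}

As printed, the results of LS need three corrections. The centering must have the opposite sign. Total variation convergence can fail when the limiting variance is zero; we give a necessary and sufficient condition for that case, so the conclusion is proved in every direction in which it is true. Finally, the process version holds as weak convergence, but not uniformly over all continuity sets. Example \ref{ex:interval} demonstrates all three points.

\section{General Setup}

\subsection{Moment inequality model}

Let $\Theta\subset\R^d$, $\Phi\subset\R^{d_\phi}$ and $\Psi=(\Psi_1,\dots,\Psi_k)^T:\Theta\times\Phi\to\R^k$. For $\nu$ in the unit sphere $\Sd$ of $\R^d$, put
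\[
\Theta(\phi)=\{\theta\in\Theta:\Psi(\theta,\phi)\le0\},\qquad
S_\phi(\nu)=\sup_{\theta\in\Theta(\phi)}\nu^T\theta ,
\]
and let $\Xi(\nu,\phi)$ be the set of maximizers. We set $S_\phi=0$ if $\Theta(\phi)$ is empty; this convention plays no role. The true value is $\phi_0$, and $B(\phi_0,\delta)$ denotes a closed ball.

\begin{assum}\label{a1}
$\Theta$ is convex and compact, and each $\Psi_i$ is continuous in $(\theta,\phi)$ and convex in $\theta$. For some ball $B=B(\phi_0,\delta_0)\subset\Phi$ with $\delta_0>0$:\\
(i) the $k\times d_\phi$ matrix $\nabla_\phi\Psi$ exists and is continuous on $\Theta\times B$;\\
(ii) for each $\phi\in B$, the set $\Theta(\phi)$ lies in the interior of $\Theta$ and contains a point at which $\Psi(\cdot,\phi)<0$.
\end{assum}

\begin{assum}\label{a2}
At each $\theta\in\Theta(\phi_0)$, the gradients $\nabla_\theta\Psi_i(\theta,\phi_0)$ of the active constraints, those with $\Psi_i(\theta,\phi_0)=0$, exist and are linearly independent.
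\end{assum}

\begin{assum}\label{a3}
Either (i) $\Xi(\nu,\phi_0)$ is a singleton for every $\nu$; or (ii) for each $i$, the function $\Psi_i(\cdot,\phi_0)$ is strictly convex or $\Psi_i(\theta,\phi)=a_i^T\theta+b_i(\phi)$ on $\Theta\times B$.
\end{assum}

These conditions are contained in Assumptions 5.1--5.5 of LS, where any one of their shrinking balls can serve as $B$. Assumption \ref{a3}(ii) combines their division of the constraints into strictly convex and linear ones with their requirement that the linear ones be separable. They display the separable form at $\phi_0$ only. It has to be read as an identity for $\phi$ near $\phi_0$, as Example \ref{ex:sep} shows.

\subsection{Posterior of $\phi$}

Write $D_n$ for the data, $\Law(\cdot|D_n)$ for a posterior law, and $\|P-Q\|_{TV}=\sup_A|P(A)-Q(A)|$. The local parameter is $h=\sqrt n(\phi-\phi_0)$.

\begin{assum}\label{a4}
For a positive definite matrix $I_0$ and statistics $\Delta_n=O_p(1)$,
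\[
d_n:=\|\Law(h|D_n)-\N(\Delta_n,I_0^{-1})\|_{TV}\to^p0 .
\]
\end{assum}

Assumption 5.8 of LS is the case $\Delta_n=n^{-1/2}\sum_{i}I_0^{-1}l_{\phi_0}(X_i)$, with i.i.d.\ data, efficient score $l_{\phi_0}$ and efficient information $I_0$. There $E\|\Delta_n\|^2=\operatorname{tr}I_0^{-1}$, so $\Delta_n=O_p(1)$. Nothing else is required of the prior or the likelihood.

\section{Bayesian Inference for the Support Function}

\subsection{Linearization}

Call $(\theta,\lambda)\in\Theta(\phi)\times\R_+^k$ an \textit{optimal pair} at $(\nu,\phi)$ if
\begin{equation}\label{pair}
\nu^T(x-\theta)\le\lambda^T\Psi(x,\phi)\qquad\text{for all }x\in\Theta .
\end{equation}
This says exactly that $\theta\in\Xi(\nu,\phi)$ and that $\lambda$ is a Lagrange multiplier, meaning $S_\phi(\nu)=\sup_{x\in\Theta}\{\nu^Tx-\lambda^T\Psi(x,\phi)\}$. A convex program with a finite value and a strictly feasible interior point has such a multiplier (Rockafellar 1970, Theorem 28.2). Since $\Theta(\phi)$ is compact, optimal pairs therefore exist throughout $\Sd\times B$.

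\begin{thm}\label{t:lin}
Under Assumptions \ref{a1}--\ref{a3}, the vector
\[
g(\nu)=-\nabla_\phi\Psi(\theta,\phi_0)^T\lambda
\]
is the same for all optimal pairs $(\theta,\lambda)$ at $(\nu,\phi_0)$ and is continuous in $\nu$. Moreover, as $\delta\to0$,
\[
\omega(\delta):=\sup_{\nu\in\Sd}\ \sup_{\substack{\phi,\phi'\in B(\phi_0,\delta)\\ \phi\neq\phi'}}
\frac{|S_\phi(\nu)-S_{\phi'}(\nu)-g(\nu)^T(\phi-\phi')|}{\|\phi-\phi'\|}\to0 .
\]
\end{thm}

This is the expansion in Theorem 5.1 of LS, with the sign corrected. Since $g(\nu)$ does not depend on the support point, no selection has to be made.

\subsection{Asymptotic analysis}

The following inequality converts the Lipschitz bound into a total variation bound.

\begin{lem}\label{l:gauss}
Let $H\sim\N(m,V)$ with $V$ positive definite, let $g\ne0$, and put $\sigma^2=g^TVg$ and $s^2=E\|H\|^2$. If $R$ is a real $\varepsilon$-Lipschitz function with $R(0)=0$, then
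\[
\|\Law(g^TH+R(H))-\Law(g^TH)\|_{TV}\le 2\varepsilon s/\sigma .
\]
\end{lem}

Define
\[
Z_n(\nu)=\sqrt n\,(S_\phi(\nu)-S_{\phi_0}(\nu)),\qquad \sigma^2(\nu)=g(\nu)^TI_0^{-1}g(\nu).
\]
Give the space $\mathcal C(\Sd)$ of continuous functions the supremum norm. Let $\mathbb G_n$ be the Gaussian measure on it with mean $g(\cdot)^T\Delta_n$ and covariance kernel $g(\nu_1)^TI_0^{-1}g(\nu_2)$. As $\mathbb G_n$ depends on the data, we express weak convergence through the metric $d_{BL}(P,Q)=\sup_f|\int f\,d(P-Q)|$, where $f$ ranges over $1$-Lipschitz functions with values in $[0,1]$.

\begin{thm}[Bernstein--von Mises]\label{t:bvm}
Suppose that Assumptions \ref{a1}--\ref{a4} hold.\\
(i) For every $\nu$ with $\sigma(\nu)>0$,
\begin{equation}\label{bvm}
\big\|\Law(Z_n(\nu)|D_n)-\N\big(g(\nu)^T\Delta_n,\sigma^2(\nu)\big)\big\|_{TV}\to^p0 .
\end{equation}
The convergence is uniform on $\{\nu:\sigma(\nu)\ge c\}$ for each $c>0$.\\
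(ii) With no restriction on the variances, $d_{BL}(\Law(Z_n|D_n),\mathbb G_n)\to^p0$.\\
(iii) If $\sigma(\nu)=0$, then \eqref{bvm} holds if and only if $\{\phi:S_\phi(\nu)\ne S_{\phi_0}(\nu)\}$ has Lebesgue density zero at $\phi_0$.
\end{thm}

\begin{remark}
Parts (i) and (iii) cover Theorem 5.3 of LS, and part (ii) is the weak convergence in their Theorem 5.4. No rate for $\omega$ is needed, because the rescaling by $\sqrt n$ in both $h$ and $Z_n$ leaves Lipschitz constants unchanged. This is why their Assumption 5.6 can be dropped.
\end{remark}

\section{Bayesian Credible Sets}

For $A\subset\Theta$ and $c\geq0$, write
\[
A^{c}=\{\theta\in\Theta:d(\theta,A)\le c\},\qquad A^{-c}=\{\theta\in A:d(\theta,\Theta\setminus A)\ge c\},
\]
where $d$ is the Euclidean distance. Given an estimator $\hat\phi$, let $q_\tau$ be the posterior $1-\tau$ quantile of $J(\phi)=\sqrt n\sup_\nu|S_\phi(\nu)-S_{\hat\phi}(\nu)|$. The coverage result of LS (their Theorem 6.2) follows under our weaker assumptions.

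\begin{thm}\label{t:cov}
Suppose that Assumptions \ref{a1}--\ref{a4} hold, that $g$ is not identically zero, and that $\sqrt n(\hat\phi-\phi_0)\to^d\N(0,I_0^{-1})$. For $\tau\in(0,1)$, the sampling probability satisfies
\[
\liminf_{n\to\infty}P_{D_n}\Big(\Theta(\hat\phi)^{-q_\tau/\sqrt n}\subset\Theta(\phi_0)\subset\Theta(\hat\phi)^{q_\tau/\sqrt n}\Big)\ge1-\tau .
\]
\end{thm}

LS do not exclude $g\equiv0$, but Example \ref{ex:cov} shows that coverage can then fail.

\section{Further Illustrations}

In these examples the $X_i$ are i.i.d.\ $\N(\phi,1)$, the prior is standard normal and $\phi_0=0$. Thus Assumption \ref{a4} holds with $I_0=1$ and $\Delta_n=\sqrt n\bar X$. The formulas are valid for $\phi$ near zero, where the posterior concentrates.

\begin{exm}[An interval]\label{ex:interval}
Take $\Theta=[-4,4]$ and $\Psi(\theta,\phi)=(\phi-1-\theta,\ \theta-1-a\phi-\phi^2)^T$ with $a\in\{0,1\}$. The constraints are smooth, linear in $\theta$ and separable, the multipliers do not depend on $\phi$, and the assumptions of LS hold. We have
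\[
Z_n(-1)=-h,\qquad Z_n(1)=ah+h^2/\sqrt n .
\]
At $\nu=-1$ the multiplier is $(1,0)^T$. The centering printed in LS is $\lambda^T\nabla_\phi\Psi\,\Delta_n=\Delta_n$, whereas the correct one is $-\Delta_n$.

If $a=0$, then $\sigma(1)=0$ while $Z_n(1)>0$ for $h\ne0$. The distance in \eqref{bvm} then tends to one.

If $a=1$, the sets $\{f:f(1)+f(-1)>t\}$ with $t>0$, and their boundaries, are $\mathbb G_n$-null. The supremum over $t$ of their posterior probabilities tends to one. So the uniformity over continuity sets in display (5.6) of LS fails. $\square$
\end{exm}

\begin{exm}[A non-separable constraint]\label{ex:sep}
In $\Theta=[-3,3]^2$ impose $-1\le\theta_1\le1$ and $-1\le\theta_2\le1+\phi\theta_1$. Every constraint is linear in $\theta$, so it has the separable form at the single value $\phi_0$. Yet $Z_n((0,1)^T)=|h|$ is not asymptotically normal. $\square$
\end{exm}

\begin{exm}[Zero variance in all directions]\label{ex:cov}
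In $\Theta=[-4,4]$ take $\Theta(\phi)=[-1-\phi^2,1+\phi^2]$ and $\hat\phi=\bar X$. The inner inclusion in Theorem \ref{t:cov} requires $J(\phi_0)\le q_\tau$, and hence $P(|h|<\sqrt2|\Delta_n|\,\big|\,D_n)\le1-\tau$. Let $W\sim\N(0,1)$, and let $x_\tau$ solve $P(|W+x|<\sqrt2x)=1-\tau$, whose left side increases in $x>0$. The limiting coverage is at most $P(|W|\le x_\tau)$. As $\tau\uparrow1$, the ratio of this bound to $1-\tau$ tends to $1/\sqrt2$. $\square$
\end{exm}

\section{Conclusion}

The BvM property passes from $\phi$ to the support function because the error of linearization has a vanishing Lipschitz constant. Convexity serves only to establish this fact. The rest of the argument applies to any real function of $\phi$ that has this property and a nonzero gradient at $\phi_0$.

\appendix
\section*{Appendix}

\section{Proofs for Section 4}

\subsection{Proof of Theorem \ref{t:lin}}

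\textit{Step 1: $g$ is well defined.} Let $(\theta,\lambda)$ and $(\theta',\lambda')$ be optimal at $(\nu,\phi_0)$. The convex function
\[
\ell(x)=\lambda^T\Psi(x,\phi_0)-\nu^Tx+S_{\phi_0}(\nu)
\]
is nonnegative on $\Theta$ by \eqref{pair}, and nonpositive at $\theta$ and $\theta'$. So both points minimize it, and $\lambda_i=0$ for the constraints inactive at $\theta$. Since $\theta$ is interior to $\Theta$, we get $\nu=\sum_i\lambda_i\nabla_\theta\Psi_i(\theta,\phi_0)$, summed over the constraints active at $\theta$. The same reasoning applies to $\lambda'$ at the same point $\theta$, so $\lambda'=\lambda$ by Assumption \ref{a2}.

If $\theta=\theta'$ we are done. Otherwise Assumption \ref{a3}(ii) holds. Having two minimizers, $\ell$ is not strictly convex, so $\lambda_i=0$ for each strictly convex constraint. For the other constraints $\nabla_\phi\Psi_i$ does not depend on $\theta$. Both pairs therefore give the same $g(\nu)$.

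\medskip\noindent
\textit{Step 2: limits of optimal pairs.} Choose $x_0\in\Theta$ and $c>0$ with $\Psi_i(x_0,\phi)\le-c$ for all $i$ and all $\phi$ near $\phi_0$. Taking $x=x_0$ in \eqref{pair} gives $c\sum_i\lambda_i\le\operatorname{diam}\Theta$. Hence any sequence of optimal pairs at $(\nu_j,\phi_j)\to(\nu,\phi_0)$ has a convergent subsequence. Its limit is optimal at $(\nu,\phi_0)$, because the defining inequalities pass to the limit. With $\phi_j=\phi_0$, this and Step 1 show that $g$ is continuous.

\medskip\noindent
\textit{Step 3: comparison of two programs.} Suppose $\omega(\delta)\not\to0$. Then there are $\eta>0$, directions $\nu_j\to\nu$ and points $\phi_j\ne\phi_j'$, both tending to $\phi_0$, with
\begin{equation}\label{contra}
S_{\phi_j}(\nu_j)-S_{\phi_j'}(\nu_j)\ \ge\ g(\nu_j)^T(\phi_j-\phi_j')+\eta\|\phi_j-\phi_j'\| .
\end{equation}
Here we removed the absolute value by interchanging $\phi_j$ and $\phi_j'$ if necessary. Take optimal pairs $(\theta_j,\lambda_j)$ at $(\nu_j,\phi_j)$ and $(\theta_j',\lambda_j')$ at $(\nu_j,\phi_j')$. Apply \eqref{pair} to the second pair with $x=\theta_j$, and use $\Psi(\theta_j,\phi_j)\le0$ and the mean value theorem:
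\[
S_{\phi_j}(\nu_j)-S_{\phi_j'}(\nu_j)\ \le\ (\lambda_j')^T\big[\Psi(\theta_j,\phi_j')-\Psi(\theta_j,\phi_j)\big]=g_j^T(\phi_j-\phi_j'),
\]
where $g_j=-\nabla_\phi\Psi(\theta_j,\bar\phi_j)^T\lambda_j'$ for some $\bar\phi_j$ between $\phi_j$ and $\phi_j'$. By Step 2, along a subsequence both pairs converge to optimal pairs at $(\nu,\phi_0)$. These have the same multiplier by Step 1. So $g_j$ and $g(\nu_j)$ both tend to $g(\nu)$, contradicting \eqref{contra}. \qed

\subsection{Proof of Lemma \ref{l:gauss}}

It suffices to compare expectations of continuous functions $u:\R\to[0,1]$. Put
\[
v=Vg/\sigma^2,\qquad Q(h)=\int_{g^Th}^{g^Th+R(h)}u(t)\,dt .
\]
Then $Q$ is Lipschitz and $|Q(h)|\le|R(h)|\le\varepsilon\|h\|$. Since $g^Tv=1$, its derivative along $v$ is, almost everywhere,
\[
\partial_vQ=u(g^Th+R)\,(1+\partial_vR)-u(g^Th).
\]
The density $p$ of $H$ satisfies $\partial_vp=-\sigma^{-2}g^T(h-m)\,p$. Integrating by parts on lines parallel to $v$ gives $E\,\partial_vQ(H)=\sigma^{-2}E[g^T(H-m)\,Q(H)]$, which is at most $\varepsilon s/\sigma$ in absolute value by the Cauchy--Schwarz inequality. Hence
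\[
|Eu(g^TH+R(H))-Eu(g^TH)|\le|E\,\partial_vQ(H)|+E|\partial_vR(H)|\le\varepsilon s/\sigma+\varepsilon\|v\| .
\]
Finally, $\|v\|^2=g^TV^2g/\sigma^4\le(\operatorname{tr}V)/\sigma^2\le s^2/\sigma^2$. \qed

\subsection{Proof of Theorem \ref{t:bvm}}

Let $B_n=\{h:\|h\|\le n^{1/4}\}$ and $\omega_n=\omega(n^{-1/4})\to0$. By Theorem \ref{t:lin}, for large $n$,
\[
Z_n(\nu)=g(\nu)^Th+R_n(\nu,h)\qquad\text{for }h\in B_n,
\]
where $R_n(\nu,\cdot)$ is $\omega_n$-Lipschitz and vanishes at $0$. Extend $R_n$ to all $h$ by composing it with the nearest-point projection onto $B_n$. This preserves both properties.

With the data fixed, let $H\sim\N(\Delta_n,I_0^{-1})$, so that $s_n^2:=E\|H\|^2=\|\Delta_n\|^2+\operatorname{tr}I_0^{-1}=O_p(1)$. Put $Y_n=g(\cdot)^TH+R_n(\cdot,H)$. For any Borel set $A\subset\mathcal C(\Sd)$, Assumption \ref{a4} and Markov's inequality give
\[
P(Z_n\in A|D_n)\ \ge\ P(Y_n\in A,\ H\in B_n)-d_n\ \ge\ P(Y_n\in A)-e_n,
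\]
where $e_n=d_n+s_n^2/\sqrt n\to^p0$. Applying this also to the complement of $A$ yields
\begin{equation}\label{transfer}
\|\Law(Z_n|D_n)-\Law(Y_n)\|_{TV}\le e_n .
\end{equation}

(i) By \eqref{transfer} and Lemma \ref{l:gauss}, the distance in \eqref{bvm} is at most
\[
e_n+2\omega_ns_n/\sigma(\nu)\to^p0 .
\]

(ii) The law of $g(\cdot)^TH$ is $\mathbb G_n$, and $E\sup_\nu|R_n(\nu,H)|\le\omega_ns_n$. By \eqref{transfer}, the distance is at most $e_n+\omega_ns_n\to^p0$.

(iii) Here $g(\nu)=0$, so the normal law is the point mass at $0$ and the distance equals $P(Z_n(\nu)\ne0|D_n)$. This is within $d_n$ of $P(H\in A_n)$, where $A_n=\{\sqrt n(\phi-\phi_0):S_\phi(\nu)\ne S_{\phi_0}(\nu)\}$. While $\Delta_n$ stays in a bounded set, the laws of $H$ are uniformly tight, and their densities are bounded above and away from zero on each fixed ball. As $\Delta_n=O_p(1)$, it follows that $P(H\in A_n)\to^p0$ if and only if the volume of $A_n\cap\{\|h\|\le M\}$ tends to zero for every $M>0$. This is the stated density condition, since the ratios of consecutive radii $M/\sqrt n$ tend to one. \qed

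\section{Proof of Theorem \ref{t:cov}}

We keep the notation of Appendix A.3. Put $\hat h=\sqrt n(\hat\phi-\phi_0)$ and $\rho(h)=\sup_\nu|g(\nu)^Th|$, and let $W\sim\N(0,I_0^{-1})$. The level sets of the nonzero seminorm $\rho$ are Lebesgue null, so $\rho(W)$ has a continuous distribution function $F$. With probability tending to one $\hat h\in B_n$, and then Theorem \ref{t:lin} gives
\begin{equation}\label{J}
|J(\phi)-\rho(h-\hat h)|\le\omega_n\|h-\hat h\|\qquad\text{for }h\in B_n .
\end{equation}
In particular $J(\phi_0)\to^d\rho(W)$.

Anderson's (1955) inequality states that $P(W+b\in C)\le P(W\in C)$ for every vector $b$ and every convex set $C=-C$. Fix $t$ and $\eta>0$ with $F(t+\eta)<1-\tau$. By \eqref{J} and Anderson's inequality,
\[
P(J(\phi)\le t|D_n)\le P(\rho(H-\hat h)\le t+\eta)+P(\omega_n\|H-\hat h\|>\eta)+e_n\le F(t+\eta)+o_p(1).
\]
Thus $q_\tau>t$ with probability tending to one, and $\liminf_n P_{D_n}(J(\phi_0)\le q_\tau)\ge F(t)$. By continuity, $F(t)$ can be taken arbitrarily close to $1-\tau$.

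It remains to derive the two inclusions when $J(\phi_0)\le q_\tau$ and $\hat\phi\in B$. Put $c=q_\tau/\sqrt n$. Inclusion of compact convex sets is equivalent to the ordering of their support functions, so $S_{\phi_0}\le S_{\hat\phi}+c$ gives the outer inclusion. For the inner one, let $\theta\in\Theta(\hat\phi)^{-c}$. Since $\Theta(\hat\phi)$ lies in the interior of $\Theta$, any segment leaving it meets $\Theta\setminus\Theta(\hat\phi)$. Hence the ball of radius $c$ about $\theta$ lies in $\Theta(\hat\phi)$. It follows that $\nu^T\theta\le S_{\hat\phi}(\nu)-c\le S_{\phi_0}(\nu)$ for all $\nu$, that is, $\theta\in\Theta(\phi_0)$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{-1.5em}\setlength{\leftskip}{1.5em}\setlength{\parskip}{3pt}

\noindent\hspace*{-1.5em}Aleksandrova, D. E., Bogachev, V. I. and Pilipenko, A. Yu. (1999). On the convergence of induced measures in variation. \textit{Sbornik: Mathematics} 190, 1229--1245.

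Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \textit{Proc. Amer. Math. Soc.} 6, 170--176.

Bogachev, V. I., Kosov, E. D. and Zelenov, G. I. (2018). Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. \textit{Trans. Amer. Math. Soc.} 370, 4401--4432.

Bonnans, J. F. and Shapiro, A. (2000). \textit{Perturbation Analysis of Optimization Problems}. Springer.

Davydov, Yu. A. (1995). Convergence on variation of one-dimensional image-measures. \textit{J. Math. Sci.} 75, 1903--1909.

Giacomini, R. and Kitagawa, T. (2021). Robust Bayesian inference for set-identified models. \textit{Econometrica} 89, 1519--1556.

Gol'shtein, E. G. (1972). \textit{Theory of Convex Programming}. American Mathematical Society.

Kaido, H. and Santos, A. (2014). Asymptotically efficient estimation of models defined by convex moment inequalities. \textit{Econometrica} 82, 387--413.

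Kline, B. and Tamer, E. (2016). Bayesian inference in a class of partially identified models. \textit{Quantitative Economics} 7, 329--366.

Kosov, E. (2018). Total variation distance estimates via $L^2$-norm for polynomials in log-concave random vectors. arXiv:1812.02411.

Liao, Y. and Simoni, A. (2013). Semi-parametric Bayesian partially identified models based on support function. arXiv:1212.3267, version of November 2013.

Liao, Y. and Simoni, A. (2019). Bayesian inference for partially identified smooth convex models. \textit{J. Econometrics} 211, 338--360.

Milgrom, P. and Segal, I. (2002). Envelope theorems for arbitrary choice sets. \textit{Econometrica} 70, 583--601.

Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. \textit{Econometrica} 80, 755--782.

Nourdin, I. and Poly, G. (2013). Convergence in total variation on Wiener chaos. \textit{Stochastic Process. Appl.} 123, 651--674.

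Rockafellar, R. T. (1970). \textit{Convex Analysis}. Princeton University Press.

Rosa, P. (2026). Semiparametric Bernstein--von Mises theorems from Stein's method. arXiv:2609.37939.

Tamer, E. and Walker, C. D. (2026). Nonparametric Bayesian inference for partially identified discrete response models. arXiv:2608.25814.

\endgroup

\end{document}
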